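# Online Contextual Learning with Limited Feedback from an Imperfect Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an online learner that may abstain and consult a cloud model, when the cloud itself makes errors and true labels are never revealed. Suppose the learner knows that the cloud has average loss at most $\varepsilon$, and that the best of finitely many on-device models has average loss at most $\ell$. For every loss on finite action and label sets, we determine the optimal trade-off between true loss and abstentions, in the worst case over model classes and up to terms sublinear in the horizon. This holds for adversarial data when abstentions are priced, and for i.i.d. data when they are budgeted.

For classification with any finite number of labels, the optimal error at a vanishing abstention rate is
$$z=\tfrac12\Big(\ell+\varepsilon+\sqrt{\ell^2+6\ell\varepsilon+\varepsilon^2}\Big),$$
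provided $z\le 1/2$. The whole frontier is then the maximum of two explicit affine functions. Under the same condition, if $\varepsilon<\ell$ and the best on-device error is at least $\ell$, we find the exact abstention rate needed for non-positive regret on i.i.d. data. It is $(1+O(\ell))\,\varepsilon/\ell$, whereas abstaining without regard to the context needs about $2\varepsilon/\ell$ when $\varepsilon/\ell$ is small.

**Keywords:** Online learning, Limited feedback, Abstention, Imperfect supervision

## 1. Introduction

A phone or a sensor has to answer a stream of prediction tasks with a small local model. It may forward any task to a large model in the cloud, at a cost in latency and energy, and the forwarded tasks are its only source of labels. Chowdhury et al. (n.d.) call forwarding *abstention*, and ask how rarely the device can abstain while doing at least as well as the best on-device model. They point to the broader goal of finding the Pareto frontier between loss and abstentions. They also observe that abstaining on hard contexts can pay for regret on easy ones. Their analysis covers i.i.d. smooth convex losses with known context probabilities, and assumes that an abstention reveals the true loss function and incurs no loss.

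A real cloud model is only more accurate than the device. Its errors reach the user, and they also corrupt the only feedback that the device receives. The device must therefore beat a competitor whose loss it cannot measure. We ask what is achievable in this situation, assuming nothing about where the cloud errs.

Related online models give the learner some access to the truth. This is so in label-efficient prediction (Cesa-Bianchi et al., 2005), online selective classification (Gangrade et al., 2021), learning with best-action queries (Russo et al., 2024) and online learning to defer (Duy et al., 2026). Without such access, the obvious approach in classification is to imitate the cloud. If the best on-device model has error $\ell$ and the cloud has error $\varepsilon$, the triangle inequality bounds the imitator's error by $\ell+2\varepsilon$.

The closest earlier results concern batch binary classification with $\ell=0$ and no abstentions. There, error $2\varepsilon$ is optimal for deterministic hypotheses (Bshouty et al., 2002), and Blanc (2026) showed that randomized hypotheses attain the optimal error $\varepsilon$. See Klivans et al. (2026) for subsequent work on efficient robust learners. To our knowledge, the optimal error was not known when both $\ell$ and $\varepsilon$ are positive, even without abstentions.

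We show that, in the worst case over finite model classes, the problem reduces to a single round in which the best model's answer and the cloud's answer are *independent*. This gives the exact trade-off for every finite loss, with a price per abstention on adversarial data, or with a budget on i.i.d. data from an unknown distribution (Theorem 5).

We then solve the one-round problem for classification in the range $z\le1/2$ (Theorem 7). The optimal error $z$ tends to Blanc's value as $\ell\to0$. At $\ell=\varepsilon$ it equals $(1+\sqrt2)\ell$, where the triangle inequality gives $3\ell$.

Theorem 8 answers the zero-regret question in this range. Any fixed cloud error rate forces linearly many abstentions in the worst case. We find the exact rate for i.i.d. data, and the rate for adversarial data up to a factor $(1+\sqrt\ell)^2$. Choosing the contexts on which to abstain saves a factor that approaches two. For example, with $\ell=10\%$ and $\varepsilon=1\%$ on i.i.d. data, the required rate is $11.0\%$, against $17.0\%$ for context-blind abstention.

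The upper bounds follow a standard template: find a good response to every weighting of the competitors, and update the weights exponentially (Blackwell, 1956; Lee et al., 2022). Blanc (2026) uses a batch form of this idea. What is new here is the one-round characterization with its matching lower bound, and the explicit solution for classification.

## 2. Preliminaries

Let $W$ be a finite set of actions and $\mathcal Y$ a finite set of labels. Let $f:W\times\mathcal Y\to[0,1]$ be a known loss, normalized to vanish on at least one pair. Contexts lie in an arbitrary set $\mathcal C$. The on-device models form a known class $\mathcal U$ of $N\ge2$ maps from $\mathcal C$ to $W$. The horizon $T$ is known, and round $t$ has four steps.

1. The environment picks a context $c_t$, a cloud answer $g_t\in W$ and a true label $y_t$. It may randomize and use all earlier rounds.
2. The learner sees $c_t$ and decides whether to abstain.
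3. The learner sees $g_t$ if and only if it abstains.
4. The learner plays any $w_t\in W$ and suffers $f(w_t,y_t)$. Neither $y_t$ nor this loss is revealed.

Let $A$ be the expected number of abstentions, and define
$$M=\mathbb E\sum_t f(w_t,y_t),\qquad E=\mathbb E\sum_t f(g_t,y_t),\qquad L(u)=\mathbb E\sum_t f(u(c_t),y_t).$$
The regret is $R=M-L^*$, where $L^*=\min_{u\in\mathcal U}L(u)$. An *$(\ell,\varepsilon)$-environment* has $L^*\le\ell T$ and $E\le\varepsilon T$. An environment is *stochastic* if the triples $(c_t,g_t,y_t)$ are i.i.d. We write $\Delta=T^{2/3}\log^{1/3}(NT)$, and $O(\cdot)$ hides only absolute constants.

**Product triples.** A *product triple* $P$ is the law of $(U,G,Y)\in W\times W\times\mathcal Y$ with $U$ and $G$ independent. The label $Y$ may depend on both. Put
$$\ell(P)=\mathbb Ef(U,Y),\qquad \varepsilon(P)=\mathbb Ef(G,Y),$$
$$m_0(P)=\min_{x\in W}\mathbb Ef(x,Y),\qquad m_1(P)=\min_{\chi:W\to W}\mathbb Ef(\chi(G),Y).$$
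Thus $m_0$ and $m_1$ are the best losses without and with the cloud's answer. All four quantities vanish for the *null triple*, in which $U=G=x$ and $Y=y$ for a pair with $f(x,y)=0$.

For a price $\lambda\in[0,1]$, define
$$V_\lambda(\ell,\varepsilon)=\sup\Big\{\sum_j\pi_j\min\{m_0(P_j),\,m_1(P_j)+\lambda\}\ :\ \sum_j\pi_j\ell(P_j)\le\ell,\ \ \sum_j\pi_j\varepsilon(P_j)\le\varepsilon\Big\},\tag{1}$$
where the supremum is over finite lists of product triples with probability weights $\pi_j$. For an abstention rate $p\in[0,1]$, define
$$F(p)=\max_{\lambda\in[0,1]}\{V_\lambda(\ell,\varepsilon)-\lambda p\}.\tag{2}$$
The maximum exists because $V_\lambda$ is 1-Lipschitz in $\lambda$.

**Rules.** A *pure move* is either "play $x$" for some $x\in W$, or "abstain and play $\chi(g)$" for some $\chi:W\to W$. A *move* $\sigma$ is a distribution over pure moves. Its cost $C(\sigma,g,y)$ is its expected loss plus $\lambda$ times its probability of abstaining. Given $a,b,\kappa\ge0$, define the *score*
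$$S(\sigma,x,g)=\max_{y\in\mathcal Y}\big\{C(\sigma,g,y)-af(x,y)-bf(g,y)\big\}-\kappa .$$
It compares the learner with a model that answers $x$, under the least favourable true label. It can be computed from the cloud's answer alone.

A *rule for $(\lambda,a,b,\kappa)$* assigns to each distribution $v$ on $W$ a move $\sigma(v)$ such that
$$\sum_{x}v_x\,S(\sigma(v),x,g)\le0\qquad\text{for every }g\in W.\tag{3}$$

## 3. Algorithm and Results

Algorithm 1 puts most weight on the models against which the learner *could* be doing worst, given the cloud's answers so far. A rule turns their weighted vote into a move.

> **Algorithm 1** Exponential weights on worst-case scores
>
> **Parameters:** a rule for $(\lambda,a,b,\kappa)$, exploration rate $\gamma\in(0,1]$
>
> **Initialize:** $\mu_1$ uniform on $\mathcal U$, $\ \bar a=\max\{1,a\}$, $\ \eta=\bar a^{-1}\sqrt{8\log N/(\gamma T)}$
>
> **for** $t=1,\dots,T$ **do**
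> 1. Observe $c_t$. Let $v_t$ be the law of $u(c_t)$ for $u\sim\mu_t$, and set $\sigma_t=\sigma(v_t)$.
> 2. Draw $Z_t\sim\mathrm{Bernoulli}(\gamma)$.
> 3. If $Z_t=1$, abstain and play $g_t$. Set $\mu_{t+1}(u)\propto\mu_t(u)e^{\eta S_t(u)}$, where $S_t(u)=S(\sigma_t,u(c_t),g_t)$.
> 4. If $Z_t=0$, perform $\sigma_t$ and set $\mu_{t+1}=\mu_t$.

**General losses.** We use four lemmas, which are proved in the Appendix. The first says which rules exist, and the second says what they guarantee.

**Lemma 1.** *A rule for $(\lambda,a,b,\kappa)$ exists if and only if every product triple satisfies*
$$\min\{m_0(P),\,m_1(P)+\lambda\}\le a\,\ell(P)+b\,\varepsilon(P)+\kappa .$$

**Lemma 2.** *In every environment and for every $u\in\mathcal U$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t}S_t(u)\le\bar a\sqrt{\frac{T\log N}{2\gamma}},\tag{4}$$
$$M+\lambda(A-\gamma T)\le(1-\gamma)\big(aL(u)+bE+\kappa T\big)+\gamma E+\bar a\sqrt{\frac{T\log N}{2\gamma}}.\tag{5}$$
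*Inequality (4) also holds if the rule and its score are changed between rounds on the basis of the past, provided $a$ stays the same.*

The third lemma turns prices into a budget, using an epoch-based scheme.

**Lemma 3.** *Suppose we have rules for $(\lambda_j,a_j,b_j,\kappa_j)$, $j=0,\dots,J$, with $J\le T$ and $|\lambda_{j+1}-\lambda_j|\le1/T$. Suppose rule $0$ always abstains and rule $J$ never abstains. Let $B\ge\max\{1,\max_j(a_j+b_j)\}$. For each $p\in[0,1]$, there is a learner that satisfies, in every stochastic environment,*
$$A\le pT+O(\Delta),\qquad M\le\max_j\big\{a_jL^*+b_jE+(\kappa_j-\lambda_jp)T\big\}+O(B\Delta).$$

The fourth hides the best model from the learner for the whole game.

**Lemma 4.** *Let $P_1,\dots,P_J$ be product triples in which the law of $U$ has rational probabilities, and let $\pi$ be a probability vector. There is a finite context set, split into $J$ groups of probabilities $\pi_j$, and there are finitely many models $u_\theta$ and stochastic environments $\theta$, with the following properties. All the environments have the same law of $(c_t,g_t)$. In environment $\theta$,*
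$$L(u_\theta)=T\sum_j\pi_j\ell(P_j),\qquad E=T\sum_j\pi_j\varepsilon(P_j).$$
*For every $T$ and every learner, one of the environments has*
$$M\ge\sum_j\big[(\pi_jT-A_j)\,m_0(P_j)+A_j\,m_1(P_j)\big].\tag{6}$$
*Here $A_j$ is the expected number of abstentions on group $j$, which does not depend on $\theta$.*

**Theorem 5.** *Fix $\ell,\varepsilon\in(0,1]$, known to the learner, and let $B=1/\min\{\ell,\varepsilon\}$.*

*(i) For each $\lambda\in[0,1]$, there is a learner with $M+\lambda A\le TV_\lambda(\ell,\varepsilon)+O(B\Delta)$ in every $(\ell,\varepsilon)$-environment.*

*(ii) For each $p\in[0,1]$, there is a learner with $A\le pT+O(\Delta)$ and $M\le TF(p)+O(B\Delta)$ in every stochastic $(\ell,\varepsilon)$-environment.*

*(iii) Both leading terms are optimal. Given $\lambda$ and $\delta>0$, there is a finite class such that, for every $T$, every learner has*
$$M+\lambda A\ge T(V_\lambda(\ell,\varepsilon)-\delta)$$
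*in some stochastic $(\ell,\varepsilon)$-environment. Given $p$ and $\delta$, the same holds for the inequality $M\ge T(F(p)-\delta)-(A-pT)_+$. These bounds apply even to learners that know the law of $(c_t,g_t)$.*

*Proof.* The function $V_\lambda$ is concave and non-decreasing on $[0,\infty)^2$, with values in $[0,1]$. It therefore has a supergradient $(a,b)\ge0$ at $(\ell,\varepsilon)$. Set $\kappa=V_\lambda(\ell,\varepsilon)-a\ell-b\varepsilon$, so that
$$V_\lambda(\ell',\varepsilon')\le a\ell'+b\varepsilon'+\kappa\qquad\text{for all }\ell',\varepsilon'\ge0.$$
Evaluating at $(0,0)$ gives $\kappa\ge0$. Hence $a\ell+b\varepsilon\le1$ and $a+b\le B$. Evaluating at $(\ell(P),\varepsilon(P))$ verifies the condition of Lemma 1, so a rule exists. Part (i) is trivial if $\Delta\ge T$, and otherwise follows from (5) with $\gamma=\Delta/T$.

For (ii), take these rules at the prices $\lambda_j=j/T$. At price $0$, we may replace "play $x$" by "abstain and play $x$" without changing any cost. At price $1$, we may replace every abstention by a fixed action without increasing any cost. Lemma 3 then applies, and each term in its maximum is at most $T(V_{\lambda_j}-\lambda_jp)\le TF(p)$.

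For (iii), take a nearly optimal mixture in (1). Adding a little of the null triple makes both constraints strict. Now perturb the laws of $U$ to be rational, keeping the law of $G$ and the conditional law of $Y$ fixed. By continuity, we obtain a feasible mixture of value at least $V_\lambda-\delta$. Adding $\lambda A=\lambda\sum_jA_j$ to (6) gives the first bound. Choosing $\lambda$ to attain (2) gives the second. □

**Classification.** Let $W=\mathcal Y$ have at least two elements, and let $f(x,y)=\mathbf 1\{x\ne y\}$. Three explicit rules will suffice.

**Lemma 6.** *Write $s=\max_iv_i$. The following are rules.*

*(I) Let $\alpha,\beta\ge0$ satisfy $(1-\alpha-\beta)^2=8\alpha\beta$. Never abstain, and play label $i$ with probability*
$$q_i=v_i\min\Big\{\tau,\ \frac{\beta}{s-v_i}\Big\},$$
*where $\beta/0=\infty$ and $\tau$ is chosen so that $\sum_iq_i=1$. This is a rule for $(\lambda,1+\alpha,1+\beta,0)$, for every $\lambda$.*

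*(II) Let $\lambda\le1/2$. With probability $r=\min\{1,\frac{1-s}{1-\lambda}\}$, abstain and play $g$. Otherwise play a label of weight $s$. This is a rule for $(\lambda,1,\frac1{1-\lambda},0)$.*

*(III) Always abstain and play $g$. This is a rule for $(\lambda,0,1,\lambda)$.*

Rule I resembles inverse gap weighting (Abe and Long, 1999). Abstaining in proportion to the minority weight, as in Rule II, was used with true-label feedback by Neu and Zhivotovskiy (2020).

**Theorem 7.** *Let $\ell,\varepsilon>0$, and suppose that $z=\frac12\big(\ell+\varepsilon+\sqrt{\ell^2+6\ell\varepsilon+\varepsilon^2}\big)\le\frac12$. Let $\lambda_-$ be the smaller root of*
$$\frac{\ell}{\lambda}+\frac{\varepsilon}{1-\lambda}=1,$$
*and let $\lambda_+=\ell/(\ell+z)$. Then $0<\lambda_-\le\lambda_+\le1/2$, and for classification*
$$V_\lambda(\ell,\varepsilon)=\begin{cases}\varepsilon+\lambda,&\lambda\le\lambda_-,\\[2pt] \ell+\dfrac{\varepsilon}{1-\lambda},&\lambda_-\le\lambda\le\lambda_+,\\[6pt] z,&\lambda\ge\lambda_+,\end{cases}
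\qquad\quad F(p)=\max\big\{z-\lambda_+p,\ \ \varepsilon+\lambda_-(1-p)\big\}.$$
*Theorem 5 holds with $B=4$. Moreover, there is a learner with $M\le zT+O(\Delta)$ and $A\le\Delta$ in every $(\ell,\varepsilon)$-environment, stochastic or not.*

*Proof.* We use throughout that $z^2=(\ell+\varepsilon)z+\ell\varepsilon$, or equivalently $(z+\ell)(z+\varepsilon)=2z^2$.

*Upper bounds.* By Lemma 1, any rule gives $V_\lambda\le a\ell+b\varepsilon+\kappa$. Rules III and II give the first two expressions. For the third, put $\Gamma=\sqrt{\ell^2+6\ell\varepsilon+\varepsilon^2}$ and
$$a=\frac12+\frac{\ell+3\varepsilon}{2\Gamma},\qquad b=\frac12+\frac{3\ell+\varepsilon}{2\Gamma}.\tag{7}$$
Then $a,b\in[1,2]$ and $a\ell+b\varepsilon=z$. Both $(1+a+b)^2$ and $8ab$ equal $4(\Gamma+\ell+\varepsilon)^2/\Gamma^2$. Their equality is the condition of Rule I for $\alpha=a-1$ and $\beta=b-1$.

All three rules have $a+b\le4$, so using them in the proof of Theorem 5 gives $B=4$. The last claim of the theorem follows from (5) with Rule I and $\gamma=\min\{1,\Delta/T\}$.

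*Lower bounds.* Name two of the labels $0$ and $1$. Let $Q(h,\phi)$ be the product triple with $U\sim\mathrm{Bernoulli}(h)$, $G\sim\mathrm{Bernoulli}(\phi)$ and $Y=\max\{U,G\}$. If $(1-h)(1-\phi)\ge1/2$, then
$$\ell(Q)=\phi(1-h),\qquad \varepsilon(Q)=m_1(Q)=h(1-\phi),\qquad m_0(Q)=\varepsilon(Q)+\phi.\tag{8}$$
For $\phi\in(0,1)$, define
$$\pi(\phi)=\frac{\ell}{\phi}+\frac{\varepsilon}{1-\phi},\qquad h(\phi)=\frac{\varepsilon}{(1-\phi)\pi(\phi)}.$$
The triple $Q(h(\phi),\phi)$ has $\ell(Q)=\ell/\pi(\phi)$ and $\varepsilon(Q)=\varepsilon/\pi(\phi)$.

Since $\frac{h}{1-h}=\frac\varepsilon\ell\cdot\frac{\phi}{1-\phi}$, the function $h(\phi)$ is increasing. At $\phi=\lambda_+$ we have $\pi=2z\le1$, $h=\varepsilon/(\varepsilon+z)$ and $(1-h)(1-\phi)=1/2$. So (8) applies for all $\phi\le\lambda_+$, and $\lambda_+\le1/2$. The function $\pi$ is convex and diverges at $0$. Hence $\lambda_-$ exists, $\lambda_-\le\lambda_+$, and $\pi\le1$ on $[\lambda_-,\lambda_+]$.

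For $\phi$ in this interval, give weight $\pi(\phi)$ to $Q(h(\phi),\phi)$ and the remaining weight to the null triple. This shows
$$V_\lambda\ge\varepsilon+\pi(\phi)\min\{\phi,\lambda\}.$$
Take $\phi$ to be the point of $[\lambda_-,\lambda_+]$ nearest to $\lambda$. This yields the three expressions, the last because $\ell+\varepsilon/(1-\lambda_+)=z$.

Finally, $V_\lambda-\lambda p$ is non-decreasing on the first piece, convex on the second and non-increasing on the third. Its maximum is at $\lambda_-$ or $\lambda_+$, which gives $F$. □

**Non-positive regret.** Matching the best model is harder when that model is accurate, so we now assume a *lower* bound on $L^*$. Call a rate $p$ *sufficient* for a family of environments if, for every finite class and all large enough $T$, some learner has $A\le pT$ and $R\le0$ throughout the family. The *break-even rate* is the infimum of the sufficient rates. A learner is *context-blind* if it decides whether to abstain before looking at $c_t$.

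**Theorem 8.** *Consider classification with $0<\varepsilon<\ell$ and $z\le1/2$. Put $\rho=\varepsilon/\ell$, and consider environments with $L^*\ge\ell T$ and $E\le\varepsilon T$.*

*(a) For stochastic environments, the break-even rate is*
$$p^*=\frac{\varepsilon}{\lambda_-(1-\lambda_-)},\qquad\text{and}\qquad \rho\le p^*\le(1+4\ell)\rho .$$

*(b) For arbitrary environments in which the cloud makes at most $\varepsilon T$ mistakes almost surely, the break-even rate lies between $p^*$ and $(1+\sqrt\ell)^2\rho$.*

*(c) For context-blind learners, in stochastic or in arbitrary environments, the break-even rate is*
$$p^\circ=\frac{z-\ell}{z-\varepsilon}=\rho\,\frac{z+\ell}{z+\varepsilon}.$$
*This is also the break-even rate for unrestricted learners if the condition $E\le\varepsilon T$ is weakened to $E\le\rho L^*$.*

Observe that $p^\circ/\rho\to2$ as $\rho\to0$. So when the device is accurate and the cloud is much more accurate, trading contexts against each other halves the number of cloud calls.

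*Proof.* The two forms of $p^\circ$ agree because $(z-\ell)(z+\varepsilon)=2\varepsilon z$ and $(z-\varepsilon)(z+\ell)=2\ell z$. For the bounds on $p^*$, write $h=h(\lambda_-)$. Then $\ell=\lambda_-(1-h)$ and $h<\lambda_-\le1/2$, so $\lambda_-\le2\ell$. The bounds follow from $p^*=\rho(1-h)/(1-\lambda_-)$. Also $p^*=h/\lambda_-<1$.

*Lower bounds.* Let $\phi\in\{\lambda_-,\lambda_+\}$, and take a rational $h'$ slightly below $h(\phi)$. Apply Lemma 4 to $Q(h',\phi)$ with weight $\omega$ and the null triple with weight $1-\omega$. Since $\phi\le1/2$, the model $u_\theta$ is the Bayes predictor in environment $\theta$. Thus
$$L^*=L(u_\theta)>\frac{\omega\ell T}{\pi(\phi)},\qquad E<\frac{\omega\varepsilon T}{\pi(\phi)}.$$
By (8), $m_0(Q)-\ell(Q)=h'$ and $m_0(Q)-m_1(Q)=\phi$. So (6) gives, in one of the environments,
$$R\ge\omega h'T-\phi A_1.\tag{9}$$

For (a), take $\phi=\lambda_-$ and $\omega=1$. If $A\le pT$ with $p<h(\lambda_-)/\lambda_-=p^*$, then (9) gives linear regret for $h'$ close enough to $h(\lambda_-)$.

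For (b), alter these environments by setting $y_t=g_t$ once the cloud has made $\lfloor\varepsilon T\rfloor$ mistakes. By Hoeffding's inequality this happens with probability exponentially small in $T$. Hence $M$ and $L^*$ change by $o(1)$, and the same lower bound holds.

For (c), take $\phi=\lambda_+$ and $\omega=2z$. A context-blind learner has $A_1=\omega A$, so (9) gives the threshold $h(\lambda_+)/\lambda_+=p^\circ$. Under the weaker condition $E\le\rho L^*$ we may take $\omega=1$, and then $A_1=A$ for every learner.

*Upper bound in (a).* Apply Lemma 3 to the following list of rules:

- Rule III at price $\lambda_-$;
- Rule II at prices from $\lambda_-$ to $1/2$, in steps of at most $1/T$;
- Rule I with $(\alpha,\beta)=(0,1)$ at price $1/2$.

For the first rule, $\varepsilon+\lambda_--\ell=\varepsilon/(1-\lambda_-)$. All the others have $a=1$ and $b=1/(1-\lambda)$. Since $\lambda(1-\lambda)$ increases on $[0,1/2]$, for $p>p^*$ we get
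$$R\le T\max_{\lambda\in[\lambda_-,1/2]}\lambda\Big(\frac{\varepsilon}{\lambda(1-\lambda)}-p\Big)+O(\Delta)\le-\lambda_-(p-p^*)T+O(\Delta).$$
As $A\le pT+O(\Delta)$, every rate above $p^*$ is sufficient.

*Upper bound in (b).* If $(1+\sqrt\ell)^2\rho\ge1$, always abstain. Otherwise let $\lambda=\sqrt\ell/(1+\sqrt\ell)$ and $b=1/(1-\lambda)=1+\sqrt\ell$. Run Algorithm 1 with $\gamma$ slightly above $b\rho$, and let $r_t$ be the abstention probability of $\sigma_t$. Use Rule II until the running sum of the $r_t$ reaches $\varepsilon T/\lambda$. Then switch to Rule I with $(\alpha,\beta)=(0,1)$.

Let $e_1$ and $e_2$ count the cloud's mistakes before and after the switch. Let $X=\sum_t(C(\sigma_t,g_t,y_t)-\lambda r_t)$ be the total loss of the moves $\sigma_t$. By the definition of the scores,
$$X+\lambda\sum_tr_t\le\sum_tS_t(u)+\sum_tf(u(c_t),y_t)+be_1+2e_2 .$$
Either $e_2=0$, or the switch occurred and $\lambda\sum_tr_t\ge\varepsilon T\ge e_2$. In both cases $be_1+2e_2-\lambda\sum_tr_t\le b\varepsilon T$. Using $M=(1-\gamma)\mathbb EX+\gamma E$ and (4), we obtain
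$$R\le(b\varepsilon-\gamma\ell)T+\sqrt{\frac{T\log N}{2\gamma}},\qquad A\le\gamma T+\frac{\varepsilon T}{\lambda}+1 .$$
The regret is negative for large $T$, and $b\rho+\varepsilon/\lambda=(1+\sqrt\ell)^2\rho$.

*Upper bound in (c).* Use Rule I with the coefficients (7), and $\gamma=p$. This learner is context-blind and has $A=pT$. Whenever $E\le\rho L^*$, inequality (5) gives
$$R\le\frac{(1-p)z+p\varepsilon-\ell}{\ell}\,L^*+\sqrt{\frac{2T\log N}{p}} .$$
The coefficient of $L^*$ is negative for $p>p^\circ$, and $L^*\ge\ell T$. □

**Squared loss.** Here the inequality $m_0(P)\le\ell(P)+\varepsilon(P)$ follows from the two-variable inequality of Efron and Stein (1981). The condition of Lemma 1 can thus be read as an Efron–Stein inequality for a general loss. For squared loss, per-context gradient descent as used by Chowdhury et al. (n.d.) already attains the worst-case frontier with a constant abstention rate.

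**Proposition 9.** *Let $W=\mathcal Y\subset\mathbb R^d$ be compact and convex with diameter $D$, and let $f(x,y)=\|x-y\|^2$. Let $\mathcal U$ contain all maps from $K\ge2$ contexts to $W$. For each $p\in(0,1]$, there is a learner that satisfies, in every environment,*
$$A=pT,\qquad M\le(1-p)L^*+E+2D^2\sqrt{KT/p}.$$
*Conversely, if $\sqrt\ell+\sqrt\varepsilon\le D/2$, every learner has $M\ge(\ell+\varepsilon)T-\ell A$ in some stochastic environment with $L^*=\ell T$ and $E=\varepsilon T$.*

*Proof.* Keep one iterate per context, and let $x_t$ be the iterate for $c_t$. With probability $1-p$, play $x_t$. Otherwise abstain, play $g_t$, and take a projected gradient step on $\|x-g_t\|^2$ with step size $\eta=\sqrt{K/(4pT)}$. The usual telescoping bound for gradient descent gives
$$p\,\mathbb E\sum_t2\langle x_t-g_t,\,x_t-u(c_t)\rangle\le\frac{KD^2}{2\eta}+2\eta pTD^2=2D^2\sqrt{KpT}.$$
The upper bound now follows from the identity
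$$\|x-y\|^2-\|u-y\|^2-\|g-y\|^2=2\langle x-g,x-u\rangle-\|x+y-u-g\|^2,$$
which is the Euclidean form of the four-point property of Csiszár and Tusnády (1984).

For the converse, identify a segment of length $D$ in $W$ with $[-D/2,D/2]$. Let $U=\pm\sqrt\varepsilon$ and $G=\pm\sqrt\ell$ with independent fair signs, and let $Y=U+G$. Then $\ell(P)=\ell$, $\varepsilon(P)=m_1(P)=\varepsilon$ and $m_0(P)=\ell+\varepsilon$. The proof of Lemma 4 applies unchanged with two contexts, and $u_\theta$ is the Bayes predictor in environment $\theta$. □

**Remark 10.** Our lower bounds are worst-case over classes, and a particular class may need fewer abstentions. They do hold for the class of all maps on the finite context set constructed in Lemma 4. Algorithm 1 may play actions that no single model would choose, and in general it stores $N$ weights. For the class of all maps on $K$ contexts, the weights factor across contexts and only $K|W|$ numbers are needed. We do not claim that the term $\Delta$ is optimal.

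**Conclusion.** Three questions remain open: (a) the exact break-even rate for adversarial data, between the bounds of Theorem 8(b); (b) a closed form for classification when $z>1/2$; and (c) efficient algorithms that attain the frontier for large model classes.

## References

Naoki Abe and Philip M. Long. Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*, 1999.

David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

Guy Blanc. Robust learning with optimal error. *arXiv:2604.02555*, 2026.

Nader H. Bshouty, Nadav Eiron, and Eyal Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2):255–275, 2002.

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005.

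Sayak Ray Chowdhury, Aditya Gangrade, Ashok Cutkosky, and Venkatesh Saligrama. Online contextual learning with limited feedback. Manuscript, n.d.

Imre Csiszár and Gábor Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1:205–237, 1984.

Dang Hoang Duy, Yannis Montreuil, Maxime Meyer, Axel Carlier, Lai Xing Ng, and Wei Tsang Ooi. Online learning-to-defer with varying experts. *arXiv:2605.12340*, 2026.

Bradley Efron and Charles Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596, 1981.

Aditya Gangrade, Anil Kag, Ashok Cutkosky, and Venkatesh Saligrama. Online selective classification with limited feedback. In *Advances in Neural Information Processing Systems*, 2021.

Adam R. Klivans, Konstantinos Stavropoulos, Sergei Tikhonov, and Arsen Vasilyan. Efficient robust learning at the information-theoretic limit. *arXiv:2609.17655*, 2026.

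Daniel Lee, Georgy Noarov, Mallesh Pai, and Aaron Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In *Advances in Neural Information Processing Systems*, 2022.

Gergely Neu and Nikita Zhivotovskiy. Fast rates for online prediction with abstention. In *Conference on Learning Theory*, 2020.

Matteo Russo, Andrea Celli, Riccardo Colini-Baldeschi, Federico Fusco, Daniel Haimovich, Dima Karamshuk, Stefano Leonardi, and Niek Tax. Online learning with sublinear best-action queries. In *Advances in Neural Information Processing Systems*, 2024.

## Appendix

### Proof of Lemma 1

Fix $v$. Consider the finite zero-sum game in which the learner picks a pure move, and the opponent picks a pair $(g,\psi)$ with $g\in W$ and $\psi:W\to\mathcal Y$. For a move $\sigma$, the learner pays
$$\sum_xv_x\big[C(\sigma,g,\psi(x))-af(x,\psi(x))-bf(g,\psi(x))\big]-\kappa .$$
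Maximizing over $\psi$ gives the left side of (3). So a move satisfying (3) exists exactly when the value of this game is at most $0$.

A mixed strategy of the opponent is a random pair $(G,\Psi)$. Drawing $U\sim v$ independently and setting $Y=\Psi(U)$ gives a product triple $P$. Every product triple with $U\sim v$ arises in this way: given $G$, draw each $\Psi(x)$ from the conditional law of $Y$ given $U=x$ and $G$.

Against this strategy, the best pure move pays
$$\min\{m_0(P),m_1(P)+\lambda\}-a\ell(P)-b\varepsilon(P)-\kappa .$$
By von Neumann's minimax theorem, the value of the game is the maximum of this expression over product triples with $U\sim v$. Letting $v$ vary proves the lemma. □

### Proof of Lemma 2

The score depends on $x$ only through the term $af(x,y)$. So, for fixed $t$, the numbers $S_t(u)$ lie in an interval of length $\bar a$. Their mean under $\mu_t$ is at most $0$ by (3), whichever rule is used in round $t$.

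Let $\Phi_t=\sum_u\exp\big(\eta\sum_{t'<t}Z_{t'}S_{t'}(u)\big)$. Hoeffding's lemma gives $\log(\Phi_{t+1}/\Phi_t)\le\eta^2\bar a^2Z_t/8$. Since $\Phi_1=N$, on every sample path
$$\sum_tZ_tS_t(u)\le\frac{\log N}{\eta}+\frac{\eta\bar a^2}{8}\sum_tZ_t .\tag{10}$$
The coin $Z_t$ is independent of the past and of $(c_t,g_t,y_t)$. Taking expectations, dividing by $\gamma$ and substituting $\eta$ proves (4).

The same independence gives
$$M+\lambda A=\gamma(E+\lambda T)+(1-\gamma)\,\mathbb E\sum_tC(\sigma_t,g_t,y_t).$$
By the definition of the score,
$$C(\sigma_t,g_t,y_t)\le S_t(u)+af(u(c_t),y_t)+bf(g_t,y_t)+\kappa.$$
Combining these two displays with (4) proves (5). □

### Proof of Lemma 3

Let $n=\lceil\Delta\rceil$ and $\delta=\sqrt{\log(NT)/n}$, so that $T\delta\le\Delta$. The claim is trivial if $2n>T$. Otherwise the learner uses three epochs. Let $u^*$ attain $L^*$, and put $D_j=(a_jL^*+b_jE)/T+\kappa_j$.

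*First epoch.* Abstain for $n$ rounds. On these rounds, run one copy of Algorithm 1 for each rule $j$, with $\gamma=1$ and horizon $n$. Let $\sigma_{j,t}(c)$ be the move that copy $j$ would compute in round $t$ on context $c$. Let $\Pi_j$ be the policy that draws $t$ uniformly from $\{1,\dots,n\}$ and performs $\sigma_{j,t}(c)$. Write $k_j$ for its expected loss and $p_j$ for its abstention probability on a fresh round.

Define
$$X_{j,t}=C(\sigma_{j,t}(c_t),g_t,y_t)-a_jf(u^*(c_t),y_t)-b_jf(g_t,y_t)-\kappa_j ,$$
where the cost uses the price $\lambda_j$. This is at most the score of $u^*$ in copy $j$, so (10) gives $\sum_{t\le n}X_{j,t}\le B\sqrt{n\log N/2}$.

Each $X_{j,t}$ lies in a fixed interval of length $3B$. Since the rounds are i.i.d., the average over $t$ of the conditional means of $X_{j,t}$ given the past is $k_j+\lambda_jp_j-D_j$. By the Azuma–Hoeffding inequality, with probability at least $1-T^{-2}$,
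$$k_j+\lambda_jp_j\le D_j+4B\delta .\tag{11}$$

*Second epoch.* Play arbitrarily for $n$ rounds. Let $\widehat p_j$ be the average abstention probability of $\Pi_j$ over the contexts of these rounds. By Hoeffding's inequality, $|\widehat p_j-p_j|\le\delta$ with probability at least $1-2T^{-2}$. A union bound shows that this and (11) hold for all $j$ with probability $1-O(1/T)$.

*Third epoch.* We have $\widehat p_0=1$ and $\widehat p_J=0$. So there are an index $j$ and a weight $\xi\in[0,1]$ with $\xi\widehat p_j+(1-\xi)\widehat p_{j+1}=p$. In each remaining round, use $\Pi_j$ with probability $\xi$ and $\Pi_{j+1}$ otherwise.

On the event above, the abstention probability $\bar p$ of this mixture is within $\delta$ of $p$. By (11), its loss per round is at most
$$\max_i\{D_i-\lambda_ip\}+\xi\lambda_j(p-p_j)+(1-\xi)\lambda_{j+1}(p-p_{j+1})+4B\delta .$$
The two middle terms sum to
$$\lambda_j(p-\bar p)+(1-\xi)(\lambda_{j+1}-\lambda_j)(p-p_{j+1})\le\delta+1/T.$$
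The first two epochs and the failure event contribute $O(n)$ to both $M$ and $A$. Summing over rounds completes the proof. □

### Proof of Lemma 4

Let $k$ be a common denominator of the probabilities in the laws of $U$. For each $j$, choose $\zeta_j:\mathbb Z_k\to W$ that maps the uniform law to the law of $U$ under $P_j$. The contexts are the pairs $(j,i)$ with $i\in\mathbb Z_k$, and $(j,i)$ has probability $\pi_j/k$. For $\theta\in\mathbb Z_k$, let
$$u_\theta(j,i)=\zeta_j(i+\theta).$$

In environment $\theta$, given $c_t=(j,i)$, draw $g_t$ from the law of $G$ under $P_j$. Then draw $y_t$ from the conditional law of $Y$ under $P_j$, given $U=u_\theta(c_t)$ and $G=g_t$. Conditionally on the group $j$, the triple $(u_\theta(c_t),g_t,y_t)$ has law $P_j$. This gives the stated values of $L(u_\theta)$ and $E$. The law of $(c_t,g_t)$ does not depend on $\theta$, and so neither does $A_j$.

Now draw $\theta$ uniformly. It is independent of all contexts, all cloud answers and the learner's randomness. Condition on the learner's randomness, on its past observations and on $c_t=(j,i)$. This fixes its pure move in round $t$. Under this conditioning $\theta$ is still uniform and independent of $g_t$, so $(u_\theta(c_t),g_t,y_t)$ again has law $P_j$.

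The conditional expected loss is therefore at least $m_0(P_j)$ if the learner does not abstain, and at least $m_1(P_j)$ if it does. Summing over rounds proves (6) on average over $\theta$, and hence for some $\theta$. □

### Proof of Lemma 6

*Rule I.* The sum $\sum_iq_i$ is continuous in $\tau$ and grows from $0$ to $\infty$, so $\tau$ exists. Fix $g=j$. For $x=j$, the score is $1-q_j$. For $x=i\ne j$, the worst label is $i$ or $j$, and the score is $-\min\{q_j+\alpha,\ q_i+\beta\}$. As $1-q_j=\sum_{i\ne j}q_i$, condition (3) follows once we show, for all $i\ne j$, that
$$v_jq_i\le v_i(q_i+\beta)\qquad\text{and}\qquad v_jq_i\le v_i(q_j+\alpha).$$

The first inequality holds because $q_i(v_j-v_i)\le q_i(s-v_i)\le\beta v_i$.

For the second, $q_i\le\tau v_i$, so it suffices to show $\tau v_j\le q_j+\alpha$. This is clear if $q_j=\tau v_j$. Otherwise $t:=v_j/s<1$ and $q_j=\beta t/(1-t)$. A label of weight $s$ is played with probability $\tau s\le1-q_j$, so $\tau v_j\le(1-q_j)t$.

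It remains to check that $(1-q_j)t\le q_j+\alpha$. Substituting $q_j$ and multiplying by $1-t$, this becomes
$$(1+\beta)t^2-(1+\alpha-\beta)t+\alpha\ge0 .$$
The discriminant is $(1-\alpha-\beta)^2-8\alpha\beta=0$, so the inequality holds.

*Rule II.* Let $b=1/(1-\lambda)\in[1,2]$, so that $b-1=\lambda b$. Let $i^*$ be the chosen label of weight $s$, and fix $g=j$.

If $j=i^*$ or $r=1$, the learner plays $j$ surely. The score is then $\lambda r$ for $x=j$, and $\lambda r+\max\{-1,1-b\}=\lambda r-\lambda b$ for $x\ne j$. Its mean is
$$\lambda\big(r-b(1-v_j)\big)\le\lambda\big(r-b(1-s)\big)\le0 .$$

Otherwise $j\ne i^*$ and $r=b(1-s)$. The learner plays $j$ with probability $r$ and $i^*$ with probability $1-r$. The score equals $\lambda r-r$ plus

- $1$, if $x=j$;
- $(2r-b)_+=b(1-2s)_+$, if $x=i^*$;
- $(r+1-b)_+=(1-sb)_+$, for every other $x$.

Put $d=1-s-v_j\ge0$. Since $(1-\lambda)r=1-s$, the mean score is
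$$-d+sb(1-2s)_++d(1-sb)_+ .$$
If $s\ge1/2$, the middle term vanishes and the sum is at most $0$. If $s<1/2$, then $sb<1$, and the sum equals $sb(1-2s-d)=sb(v_j-s)\le0$.

*Rule III.* The cost is $f(g,y)+\lambda$, so the score is identically zero. □
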